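# Freshness versus Completeness: Minimax Regret of Streaming Recommendation with Drifting Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming recommenders are retrained often because user behavior drifts, so they must learn from conversion labels that are still incomplete. Counterfactual reward modification corrects these labels with a fitted delay model, but its regret guarantee assumes that nothing drifts and that the importance weights are exact. We drop both assumptions. Consider $M$ actions, $T$ rounds, and exponential delays with means of order $D$. Let the conversion rates have total variation $V$ and the unknown log-hazards total variation $U$. We prove that the minimax dynamic regret is, up to a factor $T^{o(1)}$, the smaller of $T$ and

$$(MV)^{1/3}T^{2/3}+(MD)^{1/4}(VT)^{1/2}+M^{1/6}D^{1/2}\min\{U,V\}^{2/3}T^{1/3}+\min\{U,VD\}.$$

Thus, over a wide range, the price of delay grows like $\sqrt D$, and hazard drift in excess of conversion drift costs nothing. This holds even when the hazards change too quickly to be estimated. The key is a paired counterfactual deadline, which cancels the hazard without fitting it. The bounds extend to every known baseline delay shape. In contrast, if hazards drift in calendar time, the price of delay is $D\min\{U,V\}$, and for $U\ge V$ simply waiting for the labels is optimal up to a logarithm.

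**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Online learning theory.

**KEYWORDS:** delayed feedback; non-stationary bandit; counterfactual deadline; minimax regret

## 1 INTRODUCTION

A coupon that is clicked today may be redeemed next week. A recommender that waits a week has accurate labels about users who have since changed. A recommender that trains today has current data in which most conversions are missing. Every streaming system with delayed conversions has to choose between these two defects.

Zhang et al. [24] proposed CBDF, which trains early and re-weights the observed conversions. The weights come from an exponential delay model, fitted by placing a *counterfactual deadline* inside the collected data. Their sublinear regret bound concerns a fixed reward model and exact weights. In a fixed environment, however, old data never become stale. The guarantee therefore leaves open the question that motivates the method: **when conversion rates and delays both drift, how much can be gained by correcting fresh labels instead of waiting?**

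The difficulty is that a rise in early conversions may mean that more users convert, or that the same users convert sooner. Telling these apart requires the shape of the delay curve. Fresh data reveal little of that shape, and old data describe a curve that may have moved.

We answer the question for finitely many actions. Table 1 gives the results for exponential delays. Under *click-time drift*, each user's hazard is fixed at the click, as in [6, 24]. Under *calendar drift*, a change of hazard affects all pending users, as a holiday would.

**Table 1: Minimax regret, capped at $T$. Here $W=\min\{U,V\}$. The example has $M=2$, $V=T^{1/4}$, $D=T^{3/4}$, and any $U\in[T^{1/4},T^{7/8}]$. The last three rows are new.**

| Setting | Regret | Example |
|---|---|---|
| No delay [5] | $R_0=(MV)^{1/3}T^{2/3}$ | $T^{3/4}$ |
| Known weights | $R_1=R_0+(MD)^{1/4}(VT)^{1/2}$ | $T^{13/16}$ |
| Click-time drift | $R_1+M^{1/6}D^{1/2}W^{2/3}T^{1/3}+\min\{U,VD\}$ | $T^{7/8}$ |
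| Calendar drift | $R_1+DW$ | $T$ |

In the example, any policy that waits one mean delay has linear worst-case regret. At $U=T^{7/8}$ the hazard can change by a constant factor every $T^{1/8}$ rounds. Such a stretch produces only $O(1)$ conversions before our algorithm's deadline, too few to fit its importance weight. The regret is nevertheless the same, up to a logarithm, as at $U=T^{1/4}$.

## 2 RELATED WORK

**Learning with Delayed Conversions** builds on the exponential model of Chapelle [6]. Importance weighting was developed in [13, 23], and the counterfactual deadline is due to Yasui et al. [23]. The tension between fresh and accurate labels is treated empirically in [22]. Li et al. [15] distinguish the click clock from the conversion clock. Gaikwad [10] studies the observation window for i.i.d. classification. None of these works gives dynamic regret bounds.

**Bandits with Delayed Feedback** have been analyzed for conversions with a known delay law [18], for unknown action-dependent laws with a tail bound [9], and for linear models [16, 24]. The rewards there are stationary. The works [4, 19] allow drift and overcome delay through an intermediate signal. In our setting the only signal is the timing of conversions.

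**Non-Stationary Bandits** without delay have minimax regret $R_0$, as shown by Besbes et al. [5], whose block construction we reuse. Parameter-free algorithms are given in [2, 20].

**Borrowed Techniques.** We use inverse-gap exploration [1, 7], a gap recursion across episodes in the style of [11], restart-based tracking in the style of [2, 3], and moment matching [21]. For a homogeneous population, our two-deadline ratio is the removal estimator of ecology [17]. That two durations with a shared hazard help identification is known from econometrics [12]. The calendar lower bound is related to the age–period–cohort ambiguity [14].

## 3 DRIFTING BANDIT FOR RECOMMENDATION

### 3.1 Problem Formulation

**Actions.** At each time $t=1,\dots,T$, the learner recommends $A_t\in[M]$, where $M\ge2$. The user eventually converts with probability $p_t(A_t)$.

**Delay time** $\gamma_t$ is infinite if the user never converts. Given the past and $A_t=A$,

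$$\Pr\{\gamma_t\le s\}=p_t(A)\big(1-e^{-h_t(A)G(s)}\big).\tag{1}$$

The baseline $G$ is known, continuous and nondecreasing, with $G(0)=0$ and $G(\infty)=\infty$. The hazards $h_t(A)\in[1,\rho]$ are unknown, and $\rho\ge2$ is a constant. *Exponential delays* means $G(s)=s/D$ with $D\ge1$.

Eq. (1) is the click-time model. In the calendar model, $h_x(A)\in[1,\rho]$ is defined for all real $x\ge1$, and

$$\Pr\{\gamma_t\le s\}=p_t(A)\Big(1-\exp\Big\{-\frac1D\int_t^{t+s}h_x(A)\,dx\Big\}\Big).\tag{2}$$

**Feedback.** Before round $t$, the learner sees every pair $(u,\gamma_u)$ with $u<t$ and $u+\gamma_u\le t$. Non-conversions are never reported.

**Drift.** The sequences $p$ and $h$ are fixed in advance and are arbitrary subject to

$$\sum_A \mathrm{TV}\big(p_\cdot(A)\big)\le V,\qquad \sum_A\mathrm{TV}\big(\ln h_\cdot(A)\big)\le U,$$

where TV is total variation over time. The learner knows $T$, $V$ and $U$. We assume $U,V\ge M$, which allows each action one unit of change over the whole horizon.

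**Regret** is $\mathbb E\sum_t[\max_Ap_t(A)-p_t(A_t)]$. Its minimax values under (1) and (2) are $\mathcal R_{\rm click}$ and $\mathcal R_{\rm cal}$. Its minimax value under (1) when all hazards are given to the learner is $\mathcal R_{\rm known}$.

Throughout, $\Lambda=\ln(eT)$ and $W=\min\{U,V\}$. Positive constants $c,C,C_1,C_2$ depend only on $\rho$.

### 3.2 Problem Analysis

For $\kappa>0$, define a deadline and the label observed at that deadline:

$$\xi(\kappa)=\inf\{s:G(s)\ge\kappa\},\qquad Y_t(\kappa)=\mathbf 1\{\gamma_t\le\xi(\kappa)\}.$$

For exponential delays, and in the calendar model, $\xi(\kappa)=D\kappa$. When $\kappa\le1$, a fraction of order $\kappa$ of the conversions arrives by the deadline.

Acting on data of age $\xi(\kappa)$ costs about $\xi(\kappa)$ per unit of drift. Incompleteness inflates the variance by $\kappa^{-1}$ if the hazard is known and, as we show, by $\kappa^{-3}$ if it is not. This leads to the quantities

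$$\Phi_j(X)=\inf_{0<\kappa\le1}\Big\{X\xi(\kappa)+\Big(\frac{MXT^2}{\kappa^j}\Big)^{1/3}\Big\},\qquad j\in\{1,3\}.\tag{3}$$

Section 5 shows that they govern the minimax regret.

## 4 COUNTERFACTUAL DEADLINES UNDER DRIFT

### 4.1 Algorithm Overview

The algorithm keeps its policy fixed within each episode of $B$ rounds. Given estimates $\hat p$, let $\hat A$ maximize $\hat p$ and put $\hat g(A)=\hat p(\hat A)-\hat p(A)$. For a tolerance $\Delta\in(0,1]$, the policy is

$$\pi(A)=\frac{\Delta}{M(\Delta+\hat g(A))}\quad(A\ne\hat A),\tag{4}$$

with the remaining probability on $\hat A$. Consequently,

$$\sum_A\pi(A)\hat g(A)\le\Delta,\qquad \frac1{\pi(A)}\le\frac{M(\Delta+\hat g(A))}{\Delta}\quad\text{for all }A.\tag{5}$$

**Algorithm 1: Deadline Bandit under Drift**

1. Choose the estimator. Use tracked weights (Section 4.3) if $U\le V$, paired deadlines (Section 4.2) if $V<U\le V\xi(\Lambda)$, and waiting (Section 4.3) otherwise.
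2. At the start of episode $k$, compute $\hat p_k$ from the labels whose deadlines have passed.
3. Form $\pi_k$ by Eq. (4), recommend from it for $B$ rounds, and return to step 2.

### 4.2 Paired Counterfactual Deadlines

Fix $\kappa\le1$ and show the same action in rounds $t$ and $t+1$. Define

$$N_t=Y_t(\kappa/2)\,Y_{t+1}(\kappa/2),\qquad Q_t=2Y_t(\kappa/2)-Y_t(\kappa).$$

Let $f_t=(1-e^{-h_t\kappa/2})/\kappa\in[1/3,\rho/2]$. Since $2(1-x)-(1-x^2)=(1-x)^2$,

$$\mathbb E N_t=\kappa^2p_tp_{t+1}f_tf_{t+1},\qquad \mathbb E Q_t=\kappa^2p_tf_t^2.\tag{6}$$

If the two users share $p$ and $h$, then $\mathbb E[N_t-pQ_t]=0$ *whatever $h$ is*. This equation can be summed over pairs with entirely different hazards.

The order of operations matters. Averaging the labels first and squaring afterwards, as the removal estimator does, targets $p\,(\operatorname{avg}f)^2/\operatorname{avg}(f^2)$. If half of the hazards are 1 and half are 2, this tends to $0.9p$ as $\kappa\to0$.

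Take $B=2n\ge\xi(\kappa)$. Episode $k$ consists of $n$ pairs, and each pair independently draws one action from $\pi_k$. Its labels are available by the start of episode $k+2$. For action $A$, let $\hat N$ and $\hat Q$ be the sums of $N_t$ and $Q_t$ over the pairs that drew $A$, each divided by $n\pi_k(A)\kappa^2$. Set $\hat p_1=\hat p_2=0$ and

$$\hat p_{k+2}(A)=\min\Big\{1,\frac{\hat N}{\max\{\hat Q+2\varepsilon,\varepsilon\}}\Big\},\qquad \varepsilon=C_1\sqrt{\frac{\Lambda}{n\pi_k(A)\kappa^3}}.\tag{7}$$

Let $V_k$ be the variation of $p$ within episodes $k$ to $k+2$, and $U_k$ that of $\ln h$ within episode $k$. Both are summed over actions.

**Theorem 4.1 (Accuracy of Paired Estimation).** *Let $C_1$ be sufficiently large and suppose $\varepsilon\le1$. Conditionally on the rounds before episode $k$, with probability at least $1-T^{-3}$,*

$$|\hat p_{k+2}(A)-p_t(A)|\le C\big(\varepsilon+V_k+U_k/n\big)$$

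*for every round $t$ of episodes $k$ to $k+2$.*

The proof is in Appendix A.1. Conversion drift enters through its total over the episodes, while hazard drift enters only through its average per pair.

### 4.3 Tracked Importance Weights

When hazards drift more slowly than conversion rates, the two should be learned on different time scales. Both are followed with the same routine.

**Algorithm 2: Tracker$(\sigma^2,\Delta)$**

1. Set $v=16\sigma^2\Lambda$, store $x=0$, and start with an empty buffer.
2. Append the next sample to the buffer.
3. Look for a suffix $I$ of the buffer with $|I|\ge v$ whose mean satisfies $|\bar Z_I-x|>3\sqrt{v/|I|}+\Delta$.
4. If there is one, replace $x$ by $\bar Z_I$ clipped to $[-1,1]$ and empty the buffer. In either case, return to step 2.

**Theorem 4.2 (Accuracy of Tracking).** *Let $\sigma\ge1$ and $1/T\le\Delta\le1$. Consider a stream of at most $T$ samples. Suppose that, given the past and its own arrival, $Z_i$ has mean $\theta_i\in[-1,1]$, variance at most $\sigma^2$, and $|Z_i-\theta_i|\le\sigma^2$. Suppose that $\mathrm{TV}(\theta)\le\Gamma$ always. Let $x_i$ be the value stored before sample $i$, and $e_i=|x_i-\theta_i|$. Then*

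$$\mathbb E\sum_i|x_{i+1}-x_i|\le C(\Gamma+1),\qquad \mathbb E\sum_ie_i^2\mathbf 1\{e_i>4\Delta\}\le\frac{C\sigma^2\Lambda^2(\Gamma+1)}{\Delta}.$$

The proof is in Appendix A.2.

Fix $\kappa,\kappa'\le1$ and $B=\lceil\xi(\kappa)\rceil$. Actions are drawn independently in each round. Each action has two trackers, which read its rounds in order as their deadlines pass.

- The *rate tracker* has $\sigma^2=1/\kappa$ and receives $Y_t(\kappa)/(\rho\kappa)$. The mean is $a_t=p_t/w(h_t)\le p_t$, where $w(h)=\rho\kappa/(1-e^{-h\kappa})$.
- The *hazard tracker* has $\sigma^2=1/\kappa'^2$ and reads only rounds with $Y_t(\kappa')=1$. It receives $(2Y_t(\kappa'/2)-1)/(\rho\kappa')$. The mean is $\theta_t=\psi(h_t)$, where $\psi(h)=\tanh(h\kappa'/4)/(\rho\kappa')$. It does not involve $p_t$.

Given stored values $\hat a$ and $\hat\theta$, let $\hat h\in[1,\rho]$ minimize $|\psi(\hat h)-\hat\theta|$, and put $\hat p=\hat a\,w(\hat h)$. On $[1,\rho]$, the function $w$ is bounded and Lipschitz, and $\psi'$ is bounded above and away from zero, uniformly in $\kappa,\kappa'$. Hence

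$$|\hat p-p_t|\le C|\hat a-a_t|+Cp_t|\hat\theta-\theta_t|.\tag{8}$$

Two simpler variants use one tracker per action and take its stored value as $\hat p$. With *known weights*, it receives $Y_t(\kappa)/(1-e^{-h_t\kappa})$ and has $\sigma^2=2/\kappa$. With *waiting*, it receives $Y_t(\Lambda)$, and we take $\sigma^2=1$ and $B=\lceil\xi(\Lambda)\rceil$.

## 5 DISCUSSIONS

**Regret analysis.** The first two theorems hold for every baseline $G$.

**Theorem 5.1 (Upper Bounds).** *With the parameters given in Appendix A.3, the known-weights variant and Algorithm 1 respectively achieve*

$$\mathcal R_{\rm known}\le C\Lambda^{2/3}\Phi_1(V),$$

$$\mathcal R_{\rm click}\le C\Lambda^{2/3}\big(\Phi_1(V)+\Phi_3(W)\big)+C\min\{U,V\xi(\Lambda)\}.$$

**Theorem 5.2 (Lower Bounds).** *Let $r=\lceil\sqrt\Lambda\rceil$. Then*

$$\mathcal R_{\rm known}\ge c\min\{T,\Phi_1(V)\},$$

$$\mathcal R_{\rm click}\ge c\min\big\{T,\ \Phi_1(V)+\Phi_3(W)+8^{-r}\min\{U,V\xi(e^{-r})\}\big\}.$$

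The lower bounds apply to all policies, batched or not. For every $G$ and every $U\le\Phi_3(V)$, the two theorems determine the minimax regret within a factor $C\Lambda^{2/3}$. For exponential delays they cover all $U$.

**Corollary 5.3 (Exponential Delays).** *Let $G(s)=s/D$ and*

$$R=(MV)^{1/3}T^{2/3}+(MD)^{1/4}(VT)^{1/2}+M^{1/6}D^{1/2}W^{2/3}T^{1/3}.$$

*Then*

$$c\min\big\{T,\,R+e^{-C\sqrt\Lambda}\min\{U,VD\}\big\}\le\mathcal R_{\rm click}\le C\Lambda\min\big\{T,\,R+\min\{U,VD\}\big\}.$$

*Proof.* Put $K=(MXT^2)^{1/3}$. In Eq. (3), the choice $\kappa=\min\{1,(K/(XD))^{3/(j+3)}\}$ and the weighted AM–GM inequality show that $\Phi_j(X)$ is within constant factors of $K+K^{3/(j+3)}(XD)^{j/(j+3)}$. Substitute this into Theorems 5.1 and 5.2. □

**Theorem 5.4 (Calendar Drift).** *Under Eq. (2), with $R_1$ as in Table 1,*

$$c\min\{T,R_1+DW\}\le\mathcal R_{\rm cal}\le C\Lambda\min\{T,R_1+DW\}.$$

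*For $U\ge V$, the upper bound is attained by waiting.*

The proofs are in Appendices A.3–A.5.

**Remark 1 (Choice of deadline).** Consider exponential delays. If $D\le(MT^2/V^2)^{1/3}$, delay changes the regret by at most a logarithmic factor. For larger $D$, our deadline and retraining period are of order $(MDT^2/V^2)^{1/4}$ with known weights, and of order $(MD^3T^2/V^2)^{1/6}$ with paired deadlines. Both can be far shorter than the mean delay.

**Remark 2 (Cost of waiting).** A policy that ignores feedback from the last $s$ rounds has worst-case regret at least $c\min\{T,Vs\}$. To see this, redraw the best action uniformly every $\ell=\min\{T,\lceil s\rceil\}$ rounds, with gap $\min\{1/4,V\ell/(2T)\}$. The policy's action is then independent of the current best action.

**Comparison with CBDF.** Our results support the design of [24] when delays are more stable than conversion rates, with separate deadlines for the reward and the weight. When delays are less stable, the counterfactual deadline remains optimal over a wide range if it is used to cancel the hazard. Under calendar drift with $U\ge V$, no reward modification improves on waiting by more than a logarithm in the worst case.

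**Limitations.** Unlike [24], we do not treat linear contexts. The algorithms use the budgets $U$ and $V$, and the constants depend on the hazard ratio $\rho$. The term $\min\{U,VD\}$ is matched only within $e^{O(\sqrt{\ln T})}$. For a general baseline and $U>\Phi_3(V)$, the bounds may differ by more. We report no experiments.

## 6 CONCLUSION

We determined the cost of the conflict between fresh data and complete labels when conversion rates and exponential delays drift together. The dependence on the mean delay is $D^{1/4}$ with known weights, $D^{1/2}$ over a wide range of click-time drift, and $D$ under calendar drift. The middle rate does not require learning the hazards, because two counterfactual deadlines applied to consecutive users eliminate them.

## A PROOF OF THEOREMS

We use Bernstein's inequality for martingales [8]. If $n$ martingale differences are bounded in absolute value by $b$ and have conditional variances at most $s^2$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2ns^2+2bx/3)\}$.

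### A.1 Proof of Theorem 4.1

Write $\pi=\pi_k(A)$ and $b=V_k+U_k/n$. Let $p_-$ and $p_+$ be the extreme values of $p_t(A)$ over the three episodes, so that $p_+-p_-\le V_k$. Fix $p\in[p_-,p_+]$. By Eq. (6), the means of $\hat N$ and $\hat Q$ are

$$\nu=\frac1n\sum p_tp_{t+1}f_tf_{t+1},\qquad q=\frac1n\sum p_tf_t^2,$$

where the sums run over all $n$ pairs. Since $|f_{t+1}-f_t|\le\frac\rho2|\ln h_{t+1}-\ln h_t|$ and $f_t\in[1/3,\rho/2]$,

$$|\nu-pq|\le Cp_+b,\qquad \nu\le Cp_+q,\qquad q\ge p_-/9.$$

Each of $\hat N$ and $\hat Q$ is an average of $n$ independent terms bounded by $1/(\pi\kappa^2)$. The second moments of these terms are at most $Cp_+^2/(\pi\kappa^2)$ and $C/(\pi\kappa^3)$, respectively. For large $C_1$, Bernstein's inequality gives, with probability at least $1-T^{-3}$,

$$|\hat N-\nu|\le p_+\varepsilon+\varepsilon^2,\qquad|\hat Q-q|\le\varepsilon.$$

On this event, the denominator $d$ in Eq. (7) lies in $[q+\varepsilon,q+3\varepsilon]$.

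If $p_-\ge p_+/2$, then

$$\Big|\frac{\hat N}{d}-p\Big|\le\frac{4p_+\varepsilon+\varepsilon^2+Cp_+b}{p_+/18+\varepsilon}\le C(\varepsilon+b).$$

Otherwise $p\le p_+\le2V_k$ and $0\le\hat N/d\le Cp_++\varepsilon$, which gives the same bound. Clipping at 1 cannot increase the error. □

### A.2 Proof of Theorem 4.2

Put $\mathrm{rad}(I)=\sqrt{v/|I|}$, and extend $Z_i-\theta_i$ by zero after the last sample. For an interval with $|I|\ge v$, Bernstein's inequality gives $|\bar Z_I-\bar\theta_I|\le\mathrm{rad}(I)$ except with probability $2e^{-3v/(8\sigma^2)}=2e^{-6\Lambda}$. So this holds for all such intervals with probability at least $1-1/T$. Both sums in the theorem are at most $4T$, so it suffices to bound them on this event.

*Movement.* Let $I_1,I_2,\dots$ be the intervals that trigger updates. They are disjoint and ordered. Let $m_j$ be the value of $|\bar Z_{I_j}-x|$ at update $j$. This update moves $x$ by at most $m_j$ and leaves it within $\mathrm{rad}(I_j)<m_j/3$ of $\bar\theta_{I_j}$. Hence $m_1\le m_1/3+1$ and

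$$m_j\le m_j/3+m_{j-1}/3+|\bar\theta_{I_j}-\bar\theta_{I_{j-1}}|\qquad(j\ge2).$$

Averaging over the choice of one index from each interval shows that the last terms sum to at most $\Gamma$. Thus $\sum_jm_j\le3(\Gamma+1)$, which proves the first claim. Since $m_j>\Delta$, the updates cut the stream into at most $4(\Gamma+1)/\Delta$ phases, and $x_i$ is constant on each.

*Errors.* Fix $y\in[4\Delta,2]$ and let $n_y=\lceil256v/y^2\rceil\ge v$. Remove the last sample of each phase, and cut the rest into chunks of length $n_y$. At most $n_y$ samples per phase are left outside the chunks.

A chunk $I$ did not trigger an update, so $|\bar\theta_I-x|\le4\,\mathrm{rad}(I)+\Delta\le y/2$. If it contains an index with $e_i>y$, then $\theta$ varies by at least $y/2$ inside it. There are at most $2\Gamma/y$ such chunks. Therefore

$$\#\{i:e_i>y\}\le n_y\Big(\frac{2\Gamma}y+\frac{4(\Gamma+1)}\Delta\Big)\le\frac{Cv(\Gamma+1)}{y^2\Delta}.$$

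Multiply by $4y^2$ and sum over the at most $C\Lambda$ values $y=4\Delta,8\Delta,\dots$ to obtain the second claim. □

### A.3 Proof of Theorem 5.1

We may assume $MV\le T$, since otherwise $\Phi_1(V)\ge T$. Then $V\le(MVT^2)^{1/3}\le\Phi_1(V)$. In each case below, $T\Delta$ is at most the claimed bound, so we may also assume $\Delta\le1$.

**Paired deadlines.** Choose $\kappa$ such that $R:=V\xi(\kappa)+(MVT^2)^{1/3}/\kappa\le2\Phi_3(V)$. Set

$$n=\lceil R/V\rceil,\qquad B=2n,\qquad\Delta=C_2\sqrt{M\Lambda/(n\kappa^3)}.$$

Then $B\ge\xi(\kappa)$, $BV\le4R$ and $T\Delta\le C_2\sqrt\Lambda R$.

Let $\bar p_k$ be the vector of conversion rates in the first round of episode $k$, and $g_k(A)=\max\bar p_k-\bar p_k(A)$. Put $b_k=V_k+U_k/n$. By Eq. (5), $\varepsilon\le(C_1/C_2)(\Delta+\hat g_k(A))$. For large $C_2$ we have $\varepsilon\le1$, and Theorem 4.1 with a union bound gives, with probability at least $1-1/T$,

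$$|\hat p_{k+2}(A)-\bar p_{k+2}(A)|\le\frac{\Delta+\hat g_k(A)}{16}+Cb_k\quad\text{for all }k,A.\tag{9}$$

The complementary event contributes at most 1 to the regret.

Let $y_k\ge0$ be the least number such that $|\hat p_k(A)-\bar p_k(A)|\le g_k(A)/8+y_k$ for all $A$. Then $|\max\hat p_k-\max\bar p_k|\le y_k$, and so

$$|\hat g_k(A)-g_k(A)|\le g_k(A)/8+2y_k.\tag{10}$$

In particular, $\hat g_k(A)\le2g_{k+2}(A)+4V_k+2y_k$. Substituting this into Eq. (9) gives

$$y_{k+2}\le y_k/8+\Delta/16+Cb_k.$$

We have $y_1,y_2\le1$, $\sum_kV_k\le3V$ and $\sum_kU_k\le U$. Summing the recursion yields $B\sum_ky_k\le C(B+T\Delta+BV+U)$.

By Eqs. (5) and (10), the regret of $\pi_k$ in any round of episode $k$ is at most $2\Delta+4y_k+2V_k$. The total regret is thus at most $C\sqrt\Lambda\,\Phi_3(V)+CU$.

**A one-round inequality.** For the remaining cases, suppose $|\hat p(A)-p(A)|\le b+e(A)$ for all $A$, with $e\ge0$, and let $A^*$ maximize $p$. We claim

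$$\sum_A\pi(A)\big(p(A^*)-p(A)\big)\le2b+3\Delta+\frac{2M}\Delta\sum_A\pi(A)e(A)^2.\tag{11}$$

Indeed, the left side is at most

$$2b+\big[e(A^*)-\hat g(A^*)\big]+\sum_A\pi(A)\hat g(A)+\sum_A\pi(A)e(A).$$

The first sum is at most $\Delta$. Now use $e\le z+e^2/z$. Taking $z=\Delta+\hat g(A^*)$ and applying Eq. (5) bounds the bracket by $\Delta+(M/\Delta)\pi(A^*)e(A^*)^2$. Taking $z=\Delta$ bounds the last sum by $\Delta+\sum_A\pi(A)e(A)^2/\Delta$.

**Tracked weights.** Here $U\le V$. Let $x_t(A)$ and $x'_t(A)$ be the values that the rate and hazard trackers hold after reading all rounds before $t$. The learner does not yet know them at time $t$, but they are determined by the actions and outcomes of earlier rounds. The learner uses versions that are at most $B+\xi(\kappa)$ and $B+\xi(\kappa')$ rounds older.

Let $\alpha_t(A)=|x_t(A)-a_t(A)|$ and $\beta_t(A)=|x'_t(A)-\theta_t(A)|$, each replaced by zero when it is at most $4\Delta$. By Eq. (8), Eq. (11) applies with

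$$e_t(A)=C\alpha_t(A)+Cp_t(A)\beta_t(A),\qquad b_t=C\Delta+Cd_t,$$

where $d_t$ is the distance between the current and the older tracker values, summed over all trackers.

The quantities $\Gamma+1$ of Theorem 4.2 sum to at most $CV$ over the rate trackers and to at most $CU$ over the hazard trackers. Here we use $M\le U\le V$. Each move of a tracker contributes to $d_t$ only during its lag, so

$$\mathbb E\sum_td_t\le CV(1+\xi(\kappa))+CU\xi(\kappa').$$

Given all earlier outcomes, $A_t$ has the law $\pi$ of the current policy. Hence

$$\mathbb E\sum_{t,A}\pi(A)\alpha_t(A)^2=\mathbb E\sum_t\alpha_t(A_t)^2\le\frac{C\Lambda^2V}{\kappa\Delta}.$$

Round $t$ is read by the hazard tracker with conditional probability at least $p_t(A_t)\kappa'/2$. Hence

$$\mathbb E\sum_{t,A}\pi(A)p_t(A)^2\beta_t(A)^2\le\frac2{\kappa'}\,\mathbb E\sum_tY_t(\kappa')\beta_t(A_t)^2\le\frac{C\Lambda^2U}{\kappa'^3\Delta}.$$

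Summing Eq. (11) bounds the regret by

$$C\Big[T\Delta+\frac{M\Lambda^2}{\Delta^2}\Big(\frac V\kappa+\frac U{\kappa'^3}\Big)+V+V\xi(\kappa)+U\xi(\kappa')\Big].\tag{12}$$

Take $\Delta^3=M\Lambda^2(V/\kappa+U/\kappa'^3)/T$, so that $\Delta\ge1/T$. Choose $\kappa$ and $\kappa'$ to attain $\Phi_1(V)$ and $\Phi_3(U)$ within a factor 2. This gives $C\Lambda^{2/3}(\Phi_1(V)+\Phi_3(U))$.

**Known weights and waiting.** With known weights the samples have mean $p_t$. The same argument gives Eq. (12) without the terms in $U$, and we drop that term from $\Delta$.

With waiting, the means are within $1/T$ of $p_t$, so their variation is at most $\mathrm{TV}(p_\cdot(A))+2$. The same argument with $\Delta^3=M\Lambda^2V/T$ gives regret at most

$$C\Lambda^{2/3}(MVT^2)^{1/3}+CV\xi(\Lambda).\tag{13}$$

These bounds cover all three branches of Algorithm 1. □

### A.4 Proof of Theorem 5.2

It suffices to prove each term separately.

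**Block construction.** Cut the horizon into $\lfloor T/\ell\rfloor$ blocks of length $\ell\le T$. They cover at least $T/2$ rounds, and any remaining rounds keep the laws of the last block. Choose $m\ge2$ active actions, and give all others $p=0$ and $h=1$. In each block, independently draw a uniform active action $J$. It has delay law $P_1$, and the other active actions have law $P_0$.

Under $P_i$, let $G(\gamma)$ have sub-probability density $\phi_i$. We will always have $\phi_1(x)\ge e^{-x}/4$, $\int\phi_1\le1/2$ and $\delta:=\int(\phi_1-\phi_0)>0$.

Let $K$ be the KL divergence of $P_0$ from $P_1$ after censoring at $\ell-1$, and put $x_0=G(\ell-1)$. Bounding KL by $\chi^2$ and using Cauchy–Schwarz,

$$K\le4\int_0^{x_0}(\phi_1-\phi_0)^2e^xdx+2\Big(\int_0^{x_0}(\phi_1-\phi_0)\,dx\Big)^2\le6\int_0^{x_0}(\phi_1-\phi_0)^2e^xdx.\tag{14}$$

We claim that

$$(\ell-1)K/m\le1/8\quad\Longrightarrow\quad\mathbb E\,\#\{t:A_t\ne J\}\ge T/8.\tag{15}$$

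Fix a block. Give the learner all outcomes of earlier blocks, and reveal each outcome in this block immediately, censored at $\ell-1$. This only adds information. Compare the case $J=j$ with the reference case in which all active actions have law $P_0$ in this block. By the chain rule, the divergence over the first $\ell-1$ rounds is $K$ times the expected number of plays of $j$ in the reference case. These numbers sum to at most $\ell-1$. Pinsker's and Jensen's inequalities then give, for every round of the block,

$$\Pr\{A_t=J\}\le\frac1m+\sqrt{\frac{(\ell-1)K}{2m}}\le\frac34.$$

This proves Eq. (15). Each round with $A_t\ne J$ costs at least $\delta$.

**The terms $\Phi_1(V)$ and $\Phi_3(W)$.** Let $(j,X)$ be $(1,V)$ or $(3,W)$. Set

$$R=\min\{T,\Phi_j(X)\},\qquad\ell=\lceil R/(2X)\rceil,\qquad\delta=R/(40T),\qquad m=M.$$

The law $P_1$ has $p=1/4+\delta$ and $h=1$. The law $P_0$ has $p=1/4$ and the following hazard.

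- For $j=1$, take $h=1$. Then $\phi_1-\phi_0=\delta e^{-x}$. All hazards are constant, so revealing them does not help.
- For $j=3$, take $h=1+4\delta$. The two densities now agree at zero, and $0\le\phi_1-\phi_0\le2\delta xe^{-x}$.

Each block boundary uses at most $2\delta$ of the budget $V$ and, when $j=3$, at most $8\delta$ of the budget $U$. There are at most $2XT/R$ boundaries, so both budgets are respected.

Put $\kappa=\min\{1,x_0\}$. Eq. (14) gives $K\le48\delta^2\kappa^j$, so $K=0$ if $\kappa=0$. Otherwise $X\xi(\kappa)\le X(\ell-1)<R/2$, and Eq. (3) forces $\kappa^j\le8MXT^2/R^3$. Therefore

$$\frac{(\ell-1)K}M\le\frac R{2X}\cdot\frac{48R^2}{1600T^2}\cdot\frac{8XT^2}{R^3}<\frac18.$$

By Eq. (15), some instance has regret at least $\delta T/8=R/320$.

**The last term.** Take $m=2$ and $\ell=\min\{T,\lceil\xi(e^{-r})\rceil\}$, so that $x_0\le e^{-r}$. Let $\mu$ be the signed measure with mass $(-1)^i\binom ri/(1+i/r)$ at the point $1+i/r\in[1,2]$, for $0\le i\le r$. Its total variation norm is at most $2^r$, and

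$$\int he^{-hx}\mu(dh)=e^{-x}(1-e^{-x/r})^r.$$

Integrating over $x$ gives a beta integral, which shows that $\mu$ has total mass $\binom{2r}r^{-1}\ge4^{-r}$. Set

$$u=\min\{1,\ U/(48T),\ V\ell/T\},\qquad\epsilon=u\,2^{-r}/4.$$

Let $\mu_1$ be $\epsilon\mu^+$ plus an atom of mass $1/4$ at $h=1$. Let $\mu_0$ be $\epsilon\mu^-$ plus the same atom.

To realize $P_i$, set the conversion rate equal to the total mass of $\mu_i$. Draw the hazard of each round in advance and independently from $\mu_i$, normalized. Averaged over these draws, $\phi_i(x)=\int he^{-hx}\mu_i(dh)$. Hence $u8^{-r}/4\le\delta\le u/4$ and $0\le\phi_1-\phi_0\le\epsilon x^re^{-x}$. Eq. (14) gives $K\le6\epsilon^2e^{-2r^2}\le1/(8T)$, so Eq. (15) applies.

The conversion rates vary by at most $2\delta T/\ell\le V$. Each of the $2T$ active hazards differs from 1 with probability at most $u$, and then adds at most $2\ln2$ to the variation of $\ln h$. By Markov's inequality, the budget $U$ is exceeded with probability at most $3uT/U\le1/16$.

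The count in Eq. (15) is at most $T$. So some instance within both budgets has expected count at least $T/16$. Its regret is at least

$$\delta T/16\ge c\,8^{-r}\min\{T,U,V\xi(e^{-r})\}.\qquad\square$$

### A.5 Proof of Theorem 5.4

**Upper bound.** For $U\ge V$, use waiting. The proof of Eq. (13) is unchanged, and $\xi(\Lambda)=D\Lambda$.

For $U<V$, use tracked weights with $\kappa'=1$. Let $h_t^{(z)}$ be the average of $h$ over $[t,t+Dz]$. The rate tracker now has mean $a_t=p_t/w(h_t^{(\kappa)})$. The mean $\theta_t\in[-1,1]$ of the hazard tracker is a Lipschitz function of $(h_t^{(1/2)},h_t^{(1)})$, and it equals $\psi(h)$ when both arguments equal $h$.

Averaging does not increase total variation, so the variation bounds in Appendix A.3 still hold. Eq. (8) holds with an extra term $C\omega_t(A)$, where $\omega_t(A)$ is the variation of $\ln h(A)$ on $[t,t+D]$. Add $C\sum_A\omega_t(A)$ to $b_t$. Since $\sum_{t,A}\omega_t(A)\le(D+1)U$, Eq. (12) gives regret at most $C\Lambda^{2/3}\Phi_1(V)+CDU$.

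**Lower bound.** The instances for $\Phi_1(V)$ in Appendix A.4 have constant hazards, so they also belong to the calendar model. It remains to prove the bound $c\min\{T,DW\}$.

Let $L=2D/3$, $\ell=\lceil D\rceil$, $K=\lceil T/(2\ell)\rceil$ and $\delta=\min\{1/8,W/(5K)\}$. Draw independent uniform signs $s_1,\dots,s_K$. Put $y(x)=\delta s_k$ for $x\in[(2k-1)\ell+1,2k\ell+1)$, and $y(x)=0$ elsewhere. Define

$$z(t)=\frac1L\int_t^\infty e^{-(x-t)/L}y(x)\,dx,\qquad p_t(1)=\frac{1+z(t)}2,\qquad h_x(1)=\frac32\cdot\frac{1+y(x)}{1+z(x)}.$$

All other actions have $p=1/2$ and $h=1$. Since $|y|,|z|\le1/8$, we have $h_x(1)\in[1,2]$. Also $\mathrm{TV}(z)\le\mathrm{TV}(y)\le2K\delta$. Thus $p$ and $\ln h$ each vary by at most $5K\delta\le W$.

From $Lz'=z-y$ we get $h_x(1)/D=1/L-z'(x)/(1+z(x))$. Therefore

$$\exp\Big\{-\frac1D\int_t^xh_u(1)\,du\Big\}=e^{-(x-t)/L}\,\frac{1+z(x)}{1+z(t)}.$$

A user shown action 1 at time $t$ thus converts at time $x>t$ with density

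$$\frac{1+y(x)}{2L}\,e^{-(x-t)/L}.$$

The function $z$ has cancelled. The law of everything observed up to a given time depends only on $y$ up to that time, whereas $p_t(1)$ depends only on the future of $y$.

At least half of the rounds satisfy $(2k-2)\ell<t\le(2k-1)\ell$ for some $k\le K$. In such a round, $A_t$ is independent of $(s_k,\dots,s_K)$, and $z(t)$ is a linear form in these signs. Since $\ell/L\in[3/2,3]$, the coefficient of $s_k$ is at least $\delta e^{-3}(1-e^{-3/2})\ge\delta/30$. By symmetry, the expected regret in this round is $\mathbb E|z(t)|/4\ge\delta/120$.

Finally, $K\le\max\{1,T/D\}$ and $W\ge2$ give $\delta T\ge\min\{T,DW\}/8$. □
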